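\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A counting proof for the Avoider-Enforcer game on\\
linear hypergraphs of rank 3 when Avoider plays last}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an Avoider-Enforcer game, two players alternately pick the vertices of a hypergraph until none is left, and Avoider loses if she owns a whole edge. Galliot, Gledel and Parreau characterised the linear hypergraphs of rank~3 on which Avoider wins when she makes the last move. We give a short, self-contained proof of their theorem. Enforcer's strategy is to preserve a single inequality between a number of edges and a number of vertices. A double count shows that only one configuration, the prism, can prevent him from doing so.
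\end{abstract}

\section{Introduction}

The theory of positional games goes back to Hales and Jewett~\cite{HJ} and to Erd\H{o}s and Selfridge~\cite{ES}. In these games, two players share out the vertices of a hypergraph by picking one each in turn. In the \emph{Maker-Breaker} convention, Maker wins if she \emph{fills} an edge, meaning that she picks all of its vertices. In the \emph{Avoider-Enforcer} convention, formulated by Lu~\cite{Lu}, Avoider wins if she fills no edge, and Enforcer wins otherwise.

Deciding the winner of an Avoider-Enforcer game is PSPACE-complete~\cite{GO}, so exact descriptions are sought in restricted classes. Hypergraphs with small edges are natural candidates. In the Maker-Breaker convention, Kutz~\cite{Kutz} solved linear hypergraphs of rank~3, and Galliot, Gravier and Sivignon~\cite{GGS} later removed the linearity assumption.

In the Avoider-Enforcer convention, linear hypergraphs of rank~3 were solved by Galliot, Gledel and Parreau~\cite{GGP} in the case where Avoider makes the last move. Their main theorem \cite[Theorem~4.7]{GGP} says that, once pendant edges of size~3 have been pruned, she wins exactly when every component is a cycle, a prism, a single edge of size~2 or a single vertex. Their proof, the only one we know of, first develops general tools: the outcome of a disjoint union, a monotonicity principle, and Oijid's ``Super Lemma''. It then shows by induction that Enforcer wins on certain paths called nunchakus. To make a nunchaku appear, it treats four cases, according to the parity of the board and the presence of an edge of size~2. These cases rely on a lemma about non-cut vertices, and on another about deleting a vertex without leaving a tree component.

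\medskip
\noindent\textbf{Our contribution.} We prove the same theorem by counting, without any of these tools or cases. Enforcer keeps a set $F$ of edges that he has not touched and that cover fewer than $2|F|$ unpicked vertices. When $2k$ vertices remain, he needs only $k+1$ edges, and a vertex lying in at most one of them. If there is no such vertex, then the rank gives $k\le 3$, linearity gives $k\ge 3$, and the edges form a prism. A second count supplies the initial set $F$.

The characterisation itself, the pruning operation and the list of components are due to~\cite{GGP}. Our inequality is the negation of the Hall-type condition from which Hales and Jewett~\cite{HJ} derive pairing strategies. On Avoider's side we use pairings, as in~\cite{GO,GGP}, with an answer inside the prism that lets one strategy handle all components at once. The new part is the argument for Enforcer. Section~\ref{sec:def} fixes the terminology, and Section~\ref{sec:main} contains the whole proof, which uses no outside result.

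\section{The game and its boards}\label{sec:def}

\subsection{Definitions and notations}

\paragraph{Hypergraphs.} A hypergraph $H$ consists of a finite set $V(H)$ of vertices and a set $E(H)$ of subsets of $V(H)$, called edges. A \emph{$k$-edge} is an edge of size $k$, and the \emph{degree} $d(v)$ counts the edges through the vertex $v$. We say that $H$ has \emph{rank~3} if no edge has more than three vertices, and is \emph{linear} if no two distinct edges have two vertices in common. It \emph{contains} a hypergraph $D$, or has $D$ as a \emph{subhypergraph}, if $V(D)\subseteq V(H)$ and $E(D)\subseteq E(H)$. Connectedness and components are those of the vertex-edge incidence graph. In particular, an empty edge is a component by itself.

\paragraph{Avoider-Enforcer games.} A vertex is \emph{free} until it is picked, and play goes on as long as there is a free vertex. We say that a player \emph{wins} if that player has a winning strategy. As in~\cite{GGP}, the order of play is specified by who moves last. When Avoider is the \emph{last player}, and thus Enforcer is the \emph{second-to-last player}, the number of free vertices is odd before each of her moves and even before each of his.

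\subsection{Reduced, elementary and dense hypergraphs}

\begin{definition}
Let $H$ be a hypergraph of rank~3. It is \emph{reduced} if each of its 3-edges has at least two vertices of degree at least~2. A \emph{reduction} of $H$ is a reduced hypergraph obtained from $H$ by repeatedly deleting a 3-edge together with two of its vertices that currently have degree~1.
\end{definition}

\begin{definition}
A \emph{cycle} of length $\ell\ge 3$ has $2\ell$ vertices $a_1,b_1,\dots,a_\ell,b_\ell$ and the $\ell$ edges $\{a_i,b_i,a_{i+1}\}$, with indices modulo $\ell$. A \emph{triangle} is a cycle of length~3, and a \emph{prism} is a triangle with the additional edge $\{b_1,b_2,b_3\}$. We call a hypergraph \emph{elementary} if it is a cycle, a prism, an isolated 2-edge or an isolated vertex.
\end{definition}

The prism, known in design theory as the Pasch configuration, has a symmetric description: it consists of four edges and six vertices, one for each pair of edges, lying in those two edges and no other. Hence deleting any edge of a prism leaves a triangle on the same six vertices. The triangle determines the prism, since the missing edge consists of its vertices of degree~1.

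\begin{definition}
A hypergraph $D$ is \emph{dense} if $|V(D)|<2|E(D)|$, and \emph{prism-free} if it contains no prism.
\end{definition}

\section{Characterisation of the winner when Avoider plays last}\label{sec:main}

We prove the following statement. For reduced $H$ we have $R=H$, and the equivalence of (1) and (2) is then \cite[Theorem~4.7]{GGP}. Assertion (3) is the link between them.

\begin{theorem}\label{theo:main}
For a linear hypergraph $H$ of rank~3 and any reduction $R$ of $H$, these assertions are equivalent:
\begin{enumerate}[noitemsep,label={\textup{(\arabic*)}}]
  \item As last player, Avoider wins on $H$.
  \item All components of $R$ are elementary.
  \item $H$ has no dense prism-free subhypergraph.
\end{enumerate}
\end{theorem}

\begin{corollary}[\cite{GGP}]\label{coro:main}
There is a polynomial-time algorithm which, given a linear hypergraph of rank~3, decides whether Avoider wins on it as last player.
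\end{corollary}

Each of the next three subsections provides one implication.

\subsection{Enforcer's strategy}

\begin{proposition}\label{prop:enforcer}
If a linear hypergraph $H$ of rank~3 has a dense prism-free subhypergraph $D$, then Enforcer wins on $H$ as second-to-last player.
\end{proposition}

\begin{proof}
Enforcer maintains a set $F\subseteq E(D)$ with the following property.
\begin{itemize}
  \item[$(*)$] The edges of $F$ contain no vertex picked by Enforcer, and their union contains fewer than $2|F|$ free vertices.
\end{itemize}
He starts with $F=E(D)$, and Avoider's moves preserve $(*)$. Since $(*)$ implies $F\ne\varnothing$, Avoider has filled an edge if it still holds at the end of the game.

Consider a turn of Enforcer, with $2k$ free vertices in $H$, where $k\ge 1$. If one of them lies in no edge of $F$, he picks it. Otherwise $(*)$ gives $|F|\ge k+1$, and he discards arbitrary edges from $F$ until $|F|=k+1$. He then picks a free vertex lying in at most one edge of $F$, and discards that edge if there is one. This leaves at least $k$ edges and only $2k-1$ free vertices, so $(*)$ holds.

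It remains to see that such a vertex exists. Suppose that each of the $2k$ free vertices lies in at least two of the $k+1$ edges of $F$. An edge has at most three vertices, and a pair of edges has at most one common vertex, so
\[
  4k\le 3(k+1) \qquad\text{and}\qquad 2k\le\binom{k+1}{2}.
\]
The first inequality says $k\le 3$ and the second says $k\ge 3$. Thus $k=3$ and both are equalities. By the first, the four edges of $F$ cover just the six free vertices, each exactly twice. By the second, every pair of these edges has a common vertex. So $F$ forms a prism in $D$, a contradiction.
\end{proof}

\subsection{Finding a dense prism-free subhypergraph}

\begin{lemma}\label{lem:dense}
Let $H$ be a connected reduced linear hypergraph of rank~3. If $H$ is not elementary, then it has a dense prism-free subhypergraph.
\end{lemma}

\begin{proof}
We use induction on the number of edges.

Suppose first that $H$ is prism-free. We show that $H$ itself is dense. No vertex has degree~0, so
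\[
  |V(H)|=\sum_{e\in E(H)}w(e), \qquad\text{where } w(e)=\sum_{v\in e}\frac{1}{d(v)}.
\]
Every edge has $w(e)\le 2$: this is clear if $|e|\le 2$, and $w(e)\le 1+\frac12+\frac12$ if $|e|=3$ because $H$ is reduced. If $H$ is not dense, then $w(e)=2$ for all $e$, so the degrees in each edge are $(1,1)$ or $(1,2,2)$. An edge of the first kind is a whole component, so $H$ would be an isolated 2-edge. If all edges are of the second kind, then by linearity each meets exactly two others, one at each of its vertices of degree~2, so the connected hypergraph $H$ would be a cycle. Both are excluded, hence $H$ is dense.

Suppose now that $H$ contains a prism $P$. Delete one edge of $P$ and keep all vertices. This turns $P$ into a triangle $T$ and $H$ into a hypergraph $H'$. It suffices to check that the induction hypothesis applies to $H'$.
\begin{itemize}[noitemsep]
  \item $H'$ is connected, because $T$ connects the vertices of the deleted edge.
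  \item $H'$ is reduced. Each edge of $T$ already has two vertices of degree~2 in $T$. In any other edge, a vertex outside $V(T)$ keeps its degree, and a vertex of $V(T)$ has degree at least~2 since it also lies in an edge of $T$.
  \item $H'$ is not elementary. The only elementary hypergraphs containing $T$ are $T$ and $P$. We have $H'\ne T$ because $H\ne P$, and $H'\ne P$ because $H'$ lacks an edge of $P$. \qedhere
\end{itemize}
\end{proof}

\subsection{Avoider's strategy}

\begin{proposition}\label{prop:avoider}
Let $R$ be a reduction of a hypergraph $H$ of rank~3. If all components of $R$ are elementary, then Avoider wins on $H$ as last player.
\end{proposition}

\begin{proof}
Form the following disjoint \emph{blocks}: the pair of vertices deleted at each step of the reduction, the pairs $\{a_i,b_i\}$ of each cycle component of $R$, each isolated 2-edge of $R$, and the vertex set of each prism component of $R$. Only the isolated vertices of $R$ remain, and we group them arbitrarily into blocks of size~2. One is left over exactly when $|V(H)|$ is odd. In that case Avoider starts, and she picks it.

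Before each move of Enforcer, the blocks will partition the free vertices, and every edge that he has not touched will either contain a block of size~2 or be an edge of a prism block. This is true before his first move. When he picks a vertex $y$, Avoider restores it as follows.
\begin{itemize}[noitemsep]
  \item If $y$ is in a block $\{x,y\}$, she picks $x$, and the block disappears.
  \item If $y$ is in a prism block, then the two edges $e,e'$ of that prism which miss $y$ share one vertex $x$, and they cover its five vertices other than $y$. She picks $x$, and replaces the block by the two pairs $e\setminus\{x\}$ and $e'\setminus\{x\}$.
\end{itemize}
At the end no block remains, so Enforcer has touched every edge and Avoider has filled none.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main} and Corollary~\ref{coro:main}]
Proposition~\ref{prop:enforcer} gives (1)$\implies$(3). The components of $R$ are connected reduced subhypergraphs of $H$, so Lemma~\ref{lem:dense} gives (3)$\implies$(2). Proposition~\ref{prop:avoider} gives (2)$\implies$(1).

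For the corollary, compute a reduction greedily and test (2). Cycles are the components in which every edge has degrees $(1,2,2)$ and which have at least one edge, and the other elementary hypergraphs have at most six vertices. All of this takes polynomial time.
\end{proof}

\begin{remark}
In~\cite{GGP}, the corollary is stated for the property that Avoider wins whoever plays last. This is equivalent to (1), because the strategy above also works for her as second-to-last player, by the usual device of a fictitious move. She leaves the leftover vertex, if any, to Enforcer. Whenever she has no move in a block to answer, she pretends that he has picked a vertex $y$ of some block, answers it, and leaves $y$ to him. This happens only on the first move of the game or just after he has picked the one vertex left to him, so all free vertices are then in blocks and a choice of $y$ is available.
\end{remark}

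\section*{Conclusion and perspectives}

On linear hypergraphs of rank~3 with Avoider playing last, the winner is decided by comparing numbers of edges and vertices, and the prism arises as the equality case of that comparison. In particular, if such a hypergraph is prism-free, then Avoider wins exactly when every set of $m$ edges covers at least $2m$ vertices, which is the pairing condition of Hales and Jewett.

The two extensions proposed in~\cite{GGP} for rank~3, to non-linear hypergraphs and to Enforcer playing last, are not addressed here, and Proposition~\ref{prop:enforcer} fails as stated in both. Three 3-edges on four vertices form a dense prism-free hypergraph, yet Avoider picks only two vertices. Two 2-edges on three vertices form a linear one, yet Avoider picks only one vertex when Enforcer plays last. However, the inequality $4k\le 3(k+1)$ does not use linearity. On any hypergraph of rank~3 with a dense subhypergraph, Enforcer as second-to-last player can therefore maintain $(*)$ until at most six vertices are free. It would be interesting to know whether he can control which of these small positions is reached, as a route to the non-linear case.

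\end{document}
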